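# The Cost of Sparsity in Reducing NDCG Ranking to Pairwise Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithms such as RSRank reduce NDCG optimization to importance weighted pairwise classification while keeping the model sparse. We study how far these two goals can be combined. Lists contain $n$ documents, the competitor is the best linear ranker with $s$ features, and the output may use $K\ge s$ features in any way. We allow arbitrary weights, arbitrary pairwise learners and exact knowledge of the induced pair distributions. The restriction is that the number of features ever used by the weights is bounded independently of the dimension.

In this model, the best approximation ratio for the error $1-\mathrm{NDCG}$ is $\Theta(n^{1/k})$ for every fixed $k=\lfloor K/s\rfloor$, with arbitrary graded labels. When $K=o(s\log n)$, the output can have NDCG tending to 0 while the competitor has NDCG tending to 1. For lists with one relevant document we also find the leading constant. A fixed ratio $\rho>2$ takes exactly $(1+o(1))\,s\ln n/I(1/\rho)$ features, where $I$ is the Cramér rate function of the uniform distribution. The upper bounds use a near-optimal sparse pairwise learner as an oracle and combine its answers nonlinearly.

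**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval; I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Learning to rank, NDCG, reductions, sparsity, lower bounds

## 1. INTRODUCTION

A learned ranking function is judged by the quality of its lists and by the cost of computing them. Quality is commonly measured by the Normalized Discounted Cumulative Gain (NDCG) [9], while cost grows with the number of features that the function reads.

NDCG is hard to optimize directly, so many algorithms work on pairs of documents. They weight the pairs according to the current model, improve the model on the weighted pairs, and repeat. LambdaRank [5] is the best known example. Sun, Qin, Tao and Wang [15] formulated this scheme as a reduction and added truncated gradient steps [10] to obtain the sparse algorithm RSRank. They left the theory of its sparsity to future work.

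Two questions arise. First, a comparison with the Bayes optimal ranker says little when all admissible models are sparse. The natural competitor is then the best sparse ranker. How close to it can a pairwise method come, given the best possible weights?

Second, a method that cannot match the competitor with equally many features may succeed with more. How many does it need?

We study both questions for *pairwise procedures*. Such a procedure sees all $d$ features of a pair of documents. It sees a feature across a whole list only after *opening* it, as RSRank does when a coefficient becomes nonzero. We require that the number of opened features not grow with $d$. Let the competitor have $s$ features, let the output have $K\ge s$, and put $k=\lfloor K/s\rfloor$.

We first construct distributions on which every such procedure has error at least $0.18\,n^{1/k}$ times that of the competitor. If $k=o(\log n)$, the difference in NDCG tends to 1. Changing the weights, the loss or the regularizer does not help.

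We then give a reduction that attains the ratio $O(n^{1/k})$ for each fixed $k$ and all graded labels, given a near-optimal learner for sparse pairwise classification. Thus the optimal ratio is of order $n$ with $s$ features, $\sqrt n$ with $2s$ features, and so on.

Finally, for lists with one relevant document, we determine the number of features needed for each fixed ratio above 2, up to a factor $1+o(1)$. No fixed ratio below 2 is possible on long lists.

Section 2 reviews earlier work. Section 3 defines the model and states the theorems. Section 4 presents the algorithm, Section 5 describes the hard instances, and Section 6 concludes. The proofs are in the appendix.

## 2. RELATED WORK

Earlier results fall into two groups. The first concerns reductions. Balcan et al. [3] bound AUC regret by twice a classification regret, and Ailon and Mohri [1] improve the factor to one using QuickSort. Usunier et al. [16] express top-heavy errors as ordered weighted averages of pairwise errors, a device that we also use. These works place no feature budget on the output. Rudin and Wang [12] give examples in which ranking measures and their convex proxies prefer very different rankers. Such examples concern fixed losses, whereas our lower bound allows weights that adapt over any number of rounds.

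The closest work is [15], whose Theorem 1 asserts a regret bound for NDCG. We do not rely on that theorem, and it needs some care. Suppose that rankings are compared by loss (12) of [15], each with its own weights. If the labels are $(1,0,0)$ or $(0,1,1)$ with equal probability, placing the first document at position 1, 2 or 3 costs about 0.266, 0.225 or 0.315. The pairwise optimum therefore puts it second, although NDCG is maximized by putting it first.

The second group concerns model size. Sparse rankers have been trained with $L_1$ and nonconvex penalties [11, 15]. Shalev-Shwartz et al. [13] trade accuracy against sparsity for convex losses. In binary boosting, Freund [6] bounds the size of a majority vote, and Alon et al. [2] show that other aggregation rules can use fewer hypotheses.

A related problem in voting is to find the winner among $n$ candidates from sampled rankings. At margin $\gamma$ and constant confidence, Bhattacharyya and Dey [4] prove that $\Omega(\gamma^{-2}\log n)$ samples are needed for Condorcet consistent rules, and that this order suffices for the maximin rule. Like theirs, our hard rankings favor one hidden item. Our analysis gives the leading constant for a Condorcet winner with a known pairwise margin (Section 5.2).

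Our algorithm borrows several ideas. Training follows the game view of boosting [7] and uses online gradient ascent [19]. Sparsification by sampling is Maurey's method, as used in [13]. One test procedure is a ranking cascade [17]. The other adapts posterior matching from feedback communication [8, 14].

## 3. SPARSE REDUCTION FRAMEWORK

### 3.1 NDCG

A list consists of a matrix $X\in\mathbb R^{n\times d}$ with rows $x_1,\dots,x_n$, where $n\ge2$, and nonnegative labels $y_1,\dots,y_n$ that are not all zero. A ranking $\pi$ puts document $i$ at position $\pi_i$. With $b(q)=1/\log_2(1+q)$, its error is

$$\ell(\pi,y)=1-\mathrm{NDCG}(\pi,y)=1-Z_y\sum_i(2^{y_i}-1)\,b(\pi_i),$$

where $Z_y$ makes the error of an ideal ranking zero.

For a distribution $P$ on lists, $L(h,P)$ denotes the expected error of a ranker $h$. A linear ranker sorts by decreasing $\langle\beta,x_i\rangle$ and breaks ties by index. We write $\mathrm{OPT}_s(P)$ for the infimum of $L$ over linear rankers with at most $s$ nonzero coefficients.

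### 3.2 Problem Definition

For a set $O$ of features, let $X_O$ denote the corresponding columns of $X$.

**Definition 1.** The *pairwise view* $V(P,O)$ consists of the laws of $(y,X_O,x_i,x_j)$ restricted to the event $y_i>y_j$, one for each pair $(i,j)$.

**Definition 2.** A *pairwise procedure* with parameters $(M,K)$ starts from $O=\emptyset$. It repeatedly inspects $V(P,O)$ and opens a feature by adding it to $O$. After opening at most $M$ features, it outputs a ranker that reads at most $K$ of them. Both the procedure and the ranker may be randomized and computationally unbounded.

The view determines the weighted pair distribution for every weight function of the labels and the opened features. Definition 2 therefore covers the training procedure of [15] with any weights and any learner for the induced pair distribution. The opened features are those used by the intermediate classifiers.

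The view also determines all $d$ coordinates of the expected RSRank or LambdaRank gradient at any $\beta$ supported on $O$. If labels are never constant within a list, it even determines the expected gradient $E\sum_i g_i(y,X\beta)\,x_i$ of a listwise loss. For these methods, $M$ counts the coefficients that are ever nonzero. The definition does not cover methods that evaluate every feature on whole lists, such as AdaRank [18], unless $M=d$.

**Definition 3.** A ratio $\rho$ is *achievable* at $(n,s,K)$ if for every $\eta>0$ there is a finite $M$ with the following property. For every $d$, some pairwise procedure with parameters $(M,K)$ outputs $h$ with

$$E\,L(h,P)\le\rho\cdot\mathrm{OPT}_s(P)+\eta\qquad\text{for all }P.$$

The infimum of the achievable ratios is $\rho^*(n,s,K)$.

### 3.3 The Main Theorems

Throughout, $k=\lfloor K/s\rfloor$.

**THEOREM 1.** *Let $K,d\ge s$, let $1\le m\le n$ be an integer, and let $\eta>0$. For every pairwise procedure with parameters $(M,K)$, there is a distribution $P$ with one relevant document per list such that*

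$$\mathrm{OPT}_s(P)\le\tfrac12(m/n)^{1/k},$$

*while the expected NDCG of the output is at most*

$$\frac1m\sum_{q=1}^m b(q)+\frac{M}{\lfloor d/s\rfloor}+\eta .$$

Take $m=\lceil\sqrt n\,\rceil$ and $K=o(s\log n)$. The competitor then has NDCG $1-o(1)$, while the output has NDCG $o(1)$ whenever $M=o(d/s)$.

**THEOREM 2.** *There is an absolute constant $C$ such that, for arbitrary graded labels and all $K\ge s$,*

$$0.18\,n^{1/k}\le\rho^*(n,s,K)\le C\left(k\,n^{1/k}+n^{1/(2k)}\log^2n\right).$$

*In particular, $\rho^*=\Theta(n^{1/k})$ for every fixed $k$.*

For $0<\theta<1/2$, choose $\lambda>0$ so that the density

$$f_\theta(u)=\frac{\lambda e^{-\lambda u}}{1-e^{-\lambda}},\qquad 0\le u\le1,$$

has mean $\theta$, and put $I(\theta)=\int_0^1 f_\theta\ln f_\theta$. This is the Cramér rate function of the uniform distribution. It is positive, continuous and decreasing, and

$$\ln f_\theta(u)=I(\theta)+\lambda(\theta-u).\tag{1}$$

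**THEOREM 3.** *Restrict Definition 3 to distributions with one relevant document per list. For fixed $\rho>2$, the least $K$ at which $\rho$ is achievable is*

$$(1+o(1))\,\frac{s\ln n}{I(1/\rho)}\qquad(n\to\infty),$$

*uniformly in $s$. For fixed $\rho<2$ and all sufficiently large $n$, no $K$ suffices.*

## 4. KEEPRANK

The upper bounds come from an algorithm that trains many sparse classifiers and keeps $k$ of them. We call it KeepRank.

### 4.1 Objective Function

Let $\delta_q=b(q)-b(q+1)$ and $\varphi_r(c)=b(r)-b(r+c)$. Since $b$ is convex, $\delta_q$ decreases and $\varphi_r$ is concave.

Consider a set $R$ of $r$ documents. For $i\in R$, let $c_i$ count the documents outside $R$ that $\pi$ places above $i$. If $i(u)$ is the $u$-th member of $R$ in $\pi$, the DCG deficit of $R$ is

$$D_R(\pi)=\sum_{q\le r}b(q)-\sum_{i\in R}b(\pi_i)=\sum_{u=1}^r\sum_{v=1}^{c_{i(u)}}\delta_{u+v-1}.\tag{2}$$

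Replacing $\delta_{u+v-1}$ by $\delta_{r+v-1}$ gives

$$\Phi_R(\pi):=\sum_{i\in R}\varphi_r(c_i)\le D_R(\pi).$$

We extend $\Phi_R$ to random rankings. Let $p_{ij}$ be the probability that $j$ is placed above $i$. Sort $(p_{ij})_{j\notin R}$ as $p_{i,(1)}\ge p_{i,(2)}\ge\cdots$, pad with zeros, and define

$$F_{R,i}(p)=\sum_{v\ge1}\delta_{r+v-1}\,p_{i,(v)},\qquad F_R(p)=\sum_{i\in R}F_{R,i}(p).$$

The normalized gain vector is a nonnegative combination $\sum_R\alpha_R\mathbf 1_R$ of the indicators of the upper level sets of $y$. These sets are nested, so $\ell=\sum_R\alpha_RD_R$. Our objective is $F_y=\sum_R\alpha_RF_R$. If $z(\pi)$ indicates which pairs with $y_i>y_j$ are inverted by $\pi$, then

$$F_y(z(\pi))=\sum_R\alpha_R\Phi_R(\pi)\le\ell(\pi,y).\tag{3}$$

For each level set $R$ and each $i\in R$, assign the numbers $\alpha_R\delta_r,\dots,\alpha_R\delta_{n-1}$ in any order to the pairs $(i,j)$ with $j\notin R$, and add up the assignments. Let $W_y$ be the convex hull of the resulting vectors. The rearrangement inequality gives

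$$F_y(p)=\max_{w\in W_y}\langle w,p\rangle.\tag{4}$$

### 4.2 Algorithm

Training selects the importance weights from $W_y$. The weights $w_t$ of a list depend only on its labels and on how the earlier classifiers rank it, so at most $sT$ features are opened.

**Algorithm 1 KeepRank-Train** (rounds $T$, tolerance $\varepsilon$, size $k$)

1. Fix $w_1\in W_y$ for each $y$, and set $\gamma=2/(n\sqrt T)$.
2. For $t=1,\dots,T$:
   - Obtain an $s$-sparse $\beta_t$ whose weighted pairwise error $E\langle w_t,z_t\rangle$ is within $\varepsilon$ of the best $s$-sparse value. Here $z_t$ is the inversion vector of $\beta_t$ on the list.
   - Let $w_{t+1}$ be the Euclidean projection of $w_t+\gamma z_t$ onto $W_y$.
3. Keep $k$ independent uniform draws from $\beta_1,\dots,\beta_T$.

On a test list, the kept classifiers produce rankings $\sigma_1,\dots,\sigma_k$ from at most $ks$ features. For Theorem 2 we merge them as follows.

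**Procedure 1 Cascade-Test**

1. Set $\Lambda=\lceil n^{1/k}\rceil$, $N_t=\Lambda^{k-t}$ and $S_0=\{1,\dots,n\}$.
2. For $t=1,\dots,k$, let $S_t$ consist of the first $\min(N_t,n)$ members of $S_{t-1}$ under $\sigma_t$.
3. Output the document in $S_k$. Then, for $t=k,\dots,1$, output $S_{t-1}\setminus S_t$ in the order $\sigma_t$.

In a cascade, one bad ranking can eliminate a document. Theorem 3 needs a procedure that accumulates evidence.

**Procedure 2 Posterior-Test** (density $f$, integer $\omega$, split $k=k_1+k_2$ with $k_2$ odd)

1. Make every document active, with mass $v_j=1/n$.
2. For $t=1,\dots,k_1$:
   - For each active $j$, let $u_j$ be the total mass of the active documents above $j$ in $\sigma_t$.
   - Simultaneously replace each active $v_j$ by $\int_{u_j}^{u_j+v_j}f$.
   - Move every document of mass greater than $1/\omega$ from the active set to a shortlist.
3. Compare shortlisted documents by majority vote of the last $k_2$ rankings, and order them by QuickSort with uniformly random pivots. Append the remaining documents.

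## 5. HARD INSTANCES

### 5.1 Construction

Fix a density $f$ on $[0,1]$ with mean $\theta$. Each list has one relevant document, chosen uniformly. Split the features into $G=\lfloor d/s\rfloor$ blocks of size $s$, and set any remaining features to zero.

Each block gives document $j$ a hidden value $U_j\in[0,1]$. Blocks are independent given the labels. In every block, the value of the relevant document has density $f$ and is independent of the other values. There are two kinds of blocks.

- In a *decoy* block, the irrelevant documents receive independent uniform values.
- In a *good* block, they all receive the same uniform value.

The $s$ features of document $j$ in a block are

$$\Big(\xi_1,\ \dots,\ \xi_{s-1},\ -U_j-\sum_{a<s}\xi_a\Big).$$

The masks $\xi_a$ are uniform on $[0,B]$ for a large $B$, and are drawn independently for every document and block. The features of a block sum to $-U_j$, while any $s-1$ of them reveal almost nothing.

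Let $P_0$ have only decoy blocks. In $P_g$, block $g$ is good and the others are decoys.

### 5.2 Discussion

Both kinds of blocks invert a given relevant and irrelevant pair with probability $\theta$, and they have the same law on that pair. They differ in how their errors fall together. A good block ranks a fraction $1-\theta$ of the lists perfectly, whereas a decoy spreads its errors over almost all long lists. NDCG is sensitive to this difference, but the pairwise view cannot detect it before the block is opened.

The table evaluates the coefficient of $s\ln n$ in Theorem 3. For comparison, it gives the coefficient $-2/\ln(4\theta(1-\theta))$ that the Chernoff and union bounds yield for plain majority voting, with $\theta=1/\rho$.

| Ratio $\rho$ | 3 | 4 | 10 |
|---|---|---|---|
| Optimal coefficient | 5.79 | 2.45 | 0.77 |
| Majority bound | 16.98 | 6.95 | 1.96 |

The proof of Theorem 3 has two further consequences. First, it uses only that $b$ is convex and nonincreasing, with $b(1)=1>b(2)$ and $b(q)\to0$. With one relevant document, the same threshold therefore holds for Winner Takes All, Mean Reciprocal Rank and Mean Average Precision.

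Second, fix a known $\theta\in(0,1/2)$, and suppose that one of $n$ candidates is ranked below each rival with probability at most $\theta$. In the worst case, $(1+o(1))\ln n/I(\theta)$ independent rankings are necessary and sufficient to identify this candidate with probability tending to 1. Necessity follows from (5) applied to decoy rankings. Sufficiency is the case $m_0=0$ in the proof of Lemma 5.

## 6. CONCLUSIONS

We have shown that a pairwise procedure that opens few features must pay for sparsity. With $k$ times the features of the competitor, the optimal error ratio is $\Theta(n^{1/k})$ for fixed $k$. With one relevant document, a fixed ratio $\rho>2$ costs a factor $(1+o(1))\ln n/I(1/\rho)$ in features. To avoid these costs, an algorithm must examine many features on whole lists.

For growing $k$ and general labels, Theorem 2 leaves a gap of $O(k+\log^2n)$. Our upper bounds also assume a near-optimal sparse pairwise learner, and they make no claim about its running time or sample size. These questions remain for future work.

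## APPENDIX

### Proof of Theorem 1

**Lemma 1.** *Let $f$ be a density on $[0,1]$ with mean $\theta$, and let $\Gamma$ be a product of $k$ independent copies of $f(U)$, where $U\sim f$. For every pairwise procedure with parameters $(M,K)$ and every $\eta>0$, there are a distribution $P_g$ and a random position $Q$ with the following properties. First, $\mathrm{OPT}_s(P_g)\le\theta$. Second, the expected NDCG of the output on $P_g$ is at most $E\,b(Q)+M/G+\eta$. Third,*

$$\Pr(Q\le q)\le\Pr(\Gamma>\tau)+\tau q/n\qquad\text{for all }q\ge1,\ \tau>0.\tag{5}$$

PROOF. Under $P_g$, the sum of the features in block $g$ ranks the relevant document first whenever its value is below the common uniform value. This has probability $1-\theta$, so $\mathrm{OPT}_s(P_g)\le\theta$.

Suppose that $O$ misses block $g$. That block then enters each law in Definition 1 only through one relevant row and one irrelevant row. Given $y$, these two rows are independent of the other blocks and have the same law in both kinds of blocks. Hence $V(P_g,O)=V(P_0,O)$.

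Fix the random choices of the procedure and run it on $P_0$. It touches at most $M$ blocks. For every untouched $g$, induction shows that the run on $P_g$ is identical. The output reads no feature of block $g$, so its expected NDCG is the same under $P_g$ and $P_0$. Averaging over $g$ and the random choices, we find a $g$ for which the expected NDCG on $P_g$ exceeds that on $P_0$ by at most $M/G$.

Now fix an output ranker and work under $P_0$. The ranker reads at most $k$ complete blocks. Consider one document in a block that is read only in part, and condition on the labels and all hidden values. If the last feature is unread, the observed features do not involve $U_j$. Otherwise some mask is unread. Given the other masks, the last feature is uniform on an interval of length $B$ shifted by $U_j$. In both cases, replacing $U_j$ by 0 changes the observed law by at most $1/B$ in total variation.

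Make this replacement for all documents in all partially read blocks. The expected NDCG changes by at most $nK/B$, which is at most $\eta$ for large $B$.

The ranking is now a function of the hidden values $U_{t,j}$ in at most $k$ decoy blocks and of independent randomness. By adding unused decoys, we may assume that there are exactly $k$. Let $Q$ be the position of the relevant document.

Given that document $i$ is relevant, the hidden values have density $\Gamma_i=\prod_{t\le k}f(U_{t,i})$ with respect to the uniform law. Writing $E_u$ for expectation under that law,

$$\Pr(Q\le q)\le\Pr(\Gamma>\tau)+\frac1n\sum_iE_u\big[\Gamma_i\,\mathbf 1(\Gamma_i\le\tau)\,\mathbf 1(\pi_i\le q)\big].$$

At most $q$ documents have $\pi_i\le q$, which gives (5). The bound is preserved by averaging over the output ranker. ∎

PROOF (of Theorem 1). Let $f$ be uniform on $[0,(m/n)^{1/k}]$. Then $\theta=\frac12(m/n)^{1/k}$ and $\Gamma=n/m$. Taking $\tau=n/m$ in (5) gives $\Pr(Q\le q)\le q/m$. Since $b$ decreases, $E\,b(Q)\le\frac1m\sum_{q\le m}b(q)$. ∎

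### Proof of Theorem 2

**Lemma 2.** *In Algorithm 1, the average $\bar p=\frac1T\sum_tz_t$ satisfies*

$$E\,F_y(\bar p)\le\mathrm{OPT}_s(P)+\varepsilon+n/\sqrt T.$$

PROOF. Apply (3) and (4) to the reverse of an ideal ranking. This shows that every $w\in W_y$ has $\|w\|_1\le1$. The vectors are nonnegative, so $\|w_1-w\|_2^2\le2$. Also $\|z_t\|_2^2\le n^2/2$.

For each list and each $w\in W_y$, the projection step gives

$$\|w_{t+1}-w\|_2^2\le\|w_t-w\|_2^2-2\gamma\langle w-w_t,z_t\rangle+\gamma^2n^2/2.$$

Summing, we get $\sum_t\langle w-w_t,z_t\rangle\le1/\gamma+\gamma Tn^2/4=n\sqrt T$. By (4),

$$F_y(\bar p)\le\frac1T\sum_t\langle w_t,z_t\rangle+n/\sqrt T.$$

By (3) and (4), the $w_t$-weighted error of any ranker is at most its NDCG error. The choice of $\beta_t$ therefore gives $E\langle w_t,z_t\rangle\le\mathrm{OPT}_s(P)+\varepsilon$. ∎

**Lemma 3.** *For every $i\in R$ and every integer $N\ge1$,*

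$$\sum_{v\le N}p_{i,(v)}\le N\,F_{R,i}(p)/\varphi_r(N).$$

PROOF. The sequences $\delta_{r+v-1}$ and $p_{i,(v)}$ are both nonincreasing in $v$. The first $N$ terms of the former sum to $\varphi_r(N)$. Apply Chebyshev's sum inequality. ∎

Below, $\lesssim$ hides absolute constants. Differentiating $b$ shows that $\delta_q$ is within constant factors of $1/(q\log^2(q+1))$. Consequently,

$$\delta_q\lesssim\delta_{5q},\qquad\sum_{q\le r}q\delta_q\lesssim r^2\delta_r,\qquad\min(N,r)\,\delta_r\lesssim\varphi_r(N).\tag{6}$$

**Lemma 4.** *Let $\sigma_1,\dots,\sigma_k$ be independent rankings with common pair probabilities $p$. For every set $R$ of size $r\ge1$, the output $\pi$ of Procedure 1 satisfies*

$$E\,D_R(\pi)\lesssim\big(k\Lambda+\sqrt\Lambda\log^2(r+1)\big)F_R(p).$$

PROOF. Write $F=F_R(p)$ and $\Phi=\Phi_R(\pi)$, and note that $\Lambda\ge2$. For $i\in R$, let $A_{t,i}$ count the members of $S_{t-1}\setminus R$ that $\sigma_t$ places above $i$. Put $A_t=\sum_{i\in R}A_{t,i}$. Since $S_{t-1}$ is independent of $\sigma_t$, Lemma 3 and (6) give

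$$E A_{t,i}\le\frac{N_{t-1}F_{R,i}}{\varphi_r(N_{t-1})}\lesssim\max\Big(1,\frac{N_{t-1}}r\Big)\frac{F_{R,i}}{\delta_r}.\tag{7}$$

If $i$ is removed at stage $t$, then $c_i=A_{t,i}$. If $i\in S_k$, then $c_i=0$.

*Step 1: bounding $\Phi$.* Suppose that $i\in R$ is removed at stage $t$.

If $N_t\ge2r$, then at least $N_t$ documents precede $i$, and fewer than $r$ of them are in $R$. Thus $N_t/2\le c_i\le N_{t-1}$, and

$$\varphi_r(c_i)\le2\varphi_r(N_{t-1})A_{t,i}/N_t.$$

If $N_t<2r$, we use $\varphi_r(c_i)\le\delta_rA_{t,i}$ and $N_{t-1}<2\Lambda r$.

In either case, (7) shows that the upper bound has expectation $\lesssim\Lambda F_{R,i}$. Summing over $i$ and $t$ gives

$$E\,\Phi\lesssim k\Lambda F.\tag{8}$$

*Step 2: isolating the top positions.* Let $e_q$ count the documents outside $R$ in the first $q$ positions of $\pi$. Group the terms of (2) by $q=u+v-1$.

If $q>r/4$, then $r+v-1\le5q$, so $\delta_q\lesssim\delta_{r+v-1}$. These terms sum to $O(\Phi)$.

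If $q\le r/4$, there is one term for each $u\le q$ such that $i(u)$ lies below position $q$. There are exactly $e_q$ such $u$. Hence

$$D_R(\pi)\lesssim\Phi+H,\qquad H=\sum_{q\le r/4}\delta_qe_q.\tag{9}$$

We may assume $r\ge4$, since otherwise $H=0$.

For any stage $t$, put $m=\min(r,N_{t-1})$. We claim that

$$N_t\le m/2\ \text{ and }\ e_m<m/4\quad\Longrightarrow\quad e_{\lfloor m/2\rfloor}\le4A_t/m.\tag{10}$$

Indeed, more than $m/4$ members of $R$ then occupy positions $\lfloor m/2\rfloor+1,\dots,m$. Each was removed at stage $t$ and has $A_{t,i}=c_i\ge e_{\lfloor m/2\rfloor}$.

*Step 3: bounding $H$.* Let $t$ be the first stage with $N_t\le r/2$. Put $N=N_t$ and $m=\min(r,\Lambda N)$. Then $m>r/2$ and $N\le m/2$.

Let $\mathcal E$ be the event $e_m\ge m/4$. On $\mathcal E$ we have $e_r\ge r/8$. Exactly $e_r$ members of $R$ lie below position $r$, and each has $c_i\ge e_r$. Using $e_q\le q$ and (6),

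$$H\lesssim r^2\delta_r\lesssim e_r\varphi_r(e_r)\le\Phi\qquad\text{on }\mathcal E.\tag{11}$$

Let $J=e_{\lfloor m/2\rfloor}$ outside $\mathcal E$, and $J=0$ on $\mathcal E$. By (10) and (7),

$$EJ\lesssim\frac{\Lambda NF}{r^2\delta_r}.\tag{12}$$

Outside $\mathcal E$, we have $e_q\le J$ for every $q\le r/4$ and also for $q=N$. The terms of $H$ with $q>N/2$ then sum to at most $(2J/N)\sum_{q\le r}q\delta_q$. By (6) and (12), this has expectation $\lesssim\Lambda F$.

It remains to bound

$$H_0=\mathbf 1(\mathcal E^c)\sum_{q\le N/2}\delta_qe_q.$$

This is zero if $N=1$, so assume $t<k$. We bound it in two ways. First, $H_0\le J$ because $\sum_q\delta_q\le1$. Hence

$$EH_0\lesssim\frac{\Lambda N}{r}\cdot\frac F{r\delta_r}.$$

Second, apply (10) at stage $t+1$, where the role of $m$ is played by $N$. For $q\le N/2$ we obtain

$$e_q\le4A_{t+1}/N+4q\,e_N/N,$$

because the last term is at least $q$ when $e_N\ge N/4$. By (6), (7) and (12),

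$$EH_0\lesssim\frac rN\cdot\frac F{r\delta_r}+\Lambda F.$$

Finally, $\min(\Lambda N/r,\ r/N)\le\sqrt\Lambda$ and $1/(r\delta_r)\lesssim\log^2(r+1)$. Combining these estimates with (8), (9) and (11) proves the lemma. ∎

PROOF (of Theorem 2). For the lower bound, take $m=2$ in Theorem 1, and let $d\to\infty$ and $\eta\to0$. The bound on the error of the output tends to $(1-b(2))/2>0.18$, while $\mathrm{OPT}_s\le\frac12(2/n)^{1/k}\le n^{-1/k}$.

For the upper bound, fix a list. The kept classifiers give independent rankings whose inversion probabilities are $\bar p$. Apply Lemma 4 to each level set, sum with the coefficients $\alpha_R$, and average over lists. Then use $\Lambda\le2n^{1/k}$ and Lemma 2. The additive term is at most $\eta$ for suitable $\varepsilon$ and $T$ that do not depend on $d$. ∎

### Proof of Theorem 3

We use the following result of Ailon and Mohri [1], which is their bipartite loss identity with one positive element. *For every tournament and every vertex $i$, the expected number of vertices that randomized QuickSort places before $i$ equals the number of vertices that beat $i$.*

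Fix $\theta=1/\rho<\theta_1<\theta_2<1/2$, and let $\lambda$ be the parameter of $f_{\theta_2}$. Run Procedure 2 with

$$f=f_{\theta_2},\qquad\omega=\lceil\ln n\rceil,\qquad k_1=\Big\lceil\frac{\ln n}{I(\theta_2)-\lambda/\omega}\Big\rceil,\qquad k_2=2\big\lceil\sqrt{\ln n}\,\big\rceil+1.$$

**Lemma 5.** *For all sufficiently large $n$, depending only on $\theta,\theta_1,\theta_2$, the following holds. Let $i$ be the only relevant document, and let the input rankings be independent with common pair probabilities $p$. Then the expected error of Procedure 2 is at most $\rho F$, where $F=F_{\{i\}}(p)$.*

PROOF. The error is at most 1, so we may assume $F<\theta$. All $o(1)$ terms below are uniform in $p$.

*The shortlist.* In each round, the intervals $[u_j,u_j+v_j)$ are disjoint. By induction they lie in $[0,1]$, and the total active mass stays at most 1. Fewer than $\omega$ documents are shortlisted per round, so the shortlist has size at most $\omega k_1=O(\ln^2n)$.

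Let $a_t$ be the value of $u_i$ in round $t$ if $i$ is active, and 0 otherwise. At the start of a round, the active masses are at most $1/\omega$ and sum to at most 1. Lemma 3 gives

$$E[a_t\mid\sigma_1,\dots,\sigma_{t-1}]\le\frac1\omega\sum_{v\le\omega}p_{i,(v)}\le\frac F{\varphi_1(\omega)}\le\frac{\theta_1}\theta F=:\nu .$$

The last inequality holds for large $n$ because $\varphi_1(\omega)\to1$. Note that $\nu\le\theta_1$. Since $a_t\in[0,1]$, its conditional variance is also at most $\nu$.

The density $f$ decreases. By (1), each round in which $i$ is active therefore adds at least

$$I(\theta_2)+\lambda(\theta_2-a_t)-\lambda/\omega$$

to $\ln v_i$. If $i$ is never shortlisted, then

$$0\ge-\ln n+k_1\big(I(\theta_2)-\lambda/\omega\big)+\lambda\Big(k_1\theta_2-\sum_ta_t\Big),$$

and the choice of $k_1$ forces $\sum_ta_t\ge k_1\theta_2$. Apply Chebyshev's inequality to the martingale formed by subtracting the conditional means. The probability that $i$ misses the shortlist is at most

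$$\frac{\nu}{k_1(\theta_2-\theta_1)^2}=o(1)\,F.$$

*Ordering the shortlist.* Condition on the first $k_1$ rankings, and suppose that $i$ is shortlisted. Let $m_0$ count the documents $j$ with $p_{ij}>\theta_1$. The definition of $F$ gives

$$\varphi_1(m_0)\le F/\theta_1,\qquad p_{ij}\le F/\delta_1\ \text{ for all }j\ne i.$$

Put $\kappa=4\theta_1(1-\theta_1)<1$. By the Chernoff bound, a document with $p_{ij}\le\theta_1$ beats $i$ in the vote with probability at most

$$\big(4p_{ij}(1-p_{ij})\big)^{k_2/2}\le(4F/\delta_1)\,\kappa^{k_2/2-1}.$$

Let $Y$ count the shortlisted documents of this kind that beat $i$. The bound on the shortlist size gives $EY=o(1)F$.

At most $m_0+Y$ documents beat $i$. By the QuickSort identity and the concavity of $\varphi_1$, the expected error given the votes is at most

$$\varphi_1(m_0+Y)\le\varphi_1(m_0)+Y.$$

The total expected error is therefore at most $\varphi_1(m_0)+o(1)F\le(1/\theta_1+o(1))F$. For large $n$ this is at most $\rho F$. ∎

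PROOF (of Theorem 3). Lemmas 2 and 5 show that $\rho$ is achievable with

$$K=s(k_1+k_2)=(1+o(1))\,s\ln n/I(\theta_2).$$

Letting $\theta_2$ decrease to $1/\rho$ proves the upper bound.

For the lower bound, fix $0<\theta<1/\rho$ and $0<\zeta<1$, and suppose that $k\le(1-\zeta)\ln n/I(\theta)$. Apply Lemma 1 with $f=f_\theta$. By (1), $\ln\Gamma$ has mean $kI(\theta)\le(1-\zeta)\ln n$ and variance $O(\ln n)$. For $\tau=n^{1-\zeta/2}$, Chebyshev's inequality gives $\Pr(\Gamma>\tau)=O(1/\ln n)$. With $q=\lceil n^{\zeta/4}\rceil$, inequality (5) yields

$$E\,b(Q)\le\Pr(Q\le q)+b(q)=o(1).$$

For any finite $M$ we may take $d$ so large that $M/G$ is negligible. The output then has error $1-o(1)$, while $\rho\cdot\mathrm{OPT}_s\le\rho\theta<1$. Hence $\rho$ is not achievable for large $n$. Letting $\theta$ increase to $1/\rho$ and $\zeta$ decrease to 0 proves the lower bound. Neither threshold on $n$ depends on $s$.

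Finally, take $m=n$ in Theorem 1. For every $K\ge s$ we have $\mathrm{OPT}_s\le1/2$, while the output has error $1-O(1/\log n)$ for large $d$. This rules out every fixed $\rho<2$ for large $n$, and a smaller $K$ cannot do better. ∎
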